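# Unconditional Distributions Determine the Error of Fine Scenario Lattices for Smooth Markov Processes up to a Universal Factor

Claude

*Autonomous unpublished manuscript*

Scenario lattices are usually fitted to the unconditional distributions of a Markov process, whereas error bounds in multi-stage stochastic programming propagate each rounding error through all later stages. We show that this propagation is absent at leading order when a fixed process with smooth transition densities, such as a nondegenerate Gaussian vector autoregression, is discretized more and more finely. Consider all programs with Lipschitz costs and deterministic constraints, and lattices built from optimal quadratic quantizers with exact transition probabilities. In the Euclidean norm, the worst-case error in the optimal value lies asymptotically between one and two times a weighted sum of Wasserstein distances between unconditional distributions. The worst-case out-of-sample gap is asymptotically at most three times this sum. These factors do not depend on the horizon, the dimension, or the dynamics, although the remainder term does. We also determine the error of the best lattice, and an allocation of nodes to stages, up to an asymptotic factor of three. For a Gaussian random walk with $T$ stages, the nested distance of every fine lattice exceeds the attainable error by a factor of order at least $\sqrt T$.

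*Key words*: stochastic programming, scenario lattices, optimal quantization, stability, nested distance

## 1. Introduction

A multi-stage stochastic program with continuous random data is usually solved on a discrete substitute for the data process. For Markov processes, a common substitute is a scenario lattice, whose nodes quantize the unconditional distribution of each stage (Bally and Pagès 2003). Löhndorf and Wozabal (n.d.) learn such nodes with a quasi-Newton method and obtain good policies in experiments. They also point out that the available error bounds are too loose to guide the design of a lattice. In particular, it is unclear whether early stages deserve more nodes because their errors affect everything that follows.

Stability theory gives reason to distrust unconditional distributions. Two processes can be close in the Wasserstein distance and yet have very different optimal values, because they reveal information differently (Heitsch et al. 2006). The standard remedy is the nested distance, which compares conditional distributions (Pflug and Pichler 2012). Kiszka and Wozabal (2022) and Lin and Ruszczyński (2023) develop related distances for Markov models.

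The resulting estimates amplify errors. Pflug and Pichler (2026, Theorem 1.6) multiply the error of each stage by expansion coefficients of all later stages. Bally and Pagès (2003) for optimal stopping, and Bardou et al. (2010) for swing options, bound the error by a sum of unconditional quantization errors. Their constants, however, depend on the horizon and on the Lipschitz constants of the transition kernels. A bound without amplification is known for stagewise independent processes, where the nested distance is the sum of the marginal Wasserstein distances (Cabral and da Costa 2017).

We prove that smooth Markov processes behave almost like independent ones in this respect. Let the cost be $L_t$-Lipschitz in the data of stage $t$, and let $\mathcal E$ be the largest error in the optimal value over all such problems with deterministic constraints. In the Euclidean norm, lattices $\bar\xi$ built from optimal quadratic quantizers satisfy
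$$
\sum_t L_t\,W_1(\xi_t,\bar\xi_t)\;\le\;\mathcal E\;\le\;(2+o(1))\sum_t L_t\,W_1(\xi_t,\bar\xi_t) \tag{1}
$$
as the numbers of nodes grow. Costs may be nonconvex and path-dependent, and decisions may be discrete.

Section 2 derives the underlying non-asymptotic bound for general partitions and for the out-of-sample policy. Section 3 deduces (1), compares it with the best possible lattice, and allocates nodes to stages. It also shows that the factor two in the general bound is sharp, and that the nested distance cannot yield (1) with any factor independent of the horizon.

The idea of the proof is as follows. A decision maker who knows the exact state can use its position inside a cell to predict the future. Classical bounds charge for this advantage at the full slope of the cost-to-go function. A slope that is constant over a cell, however, averages to zero. We show that on most cells the slopes selected by optimal decisions deviate from a constant by little more than $L_t$, however steep they are.

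Cancellation of linear terms at centroids is a classical device in quantization (see Lemaire et al. 2020). For general norms we combine it with a theorem of Dorronsoro (1985). For the 1-norm we use a counting argument in the spirit of estimates for singular sets of convex functions (Alberti et al. 1992).

*Notation*: We fix a norm $\|\cdot\|$ on $\mathbb R^d$ with dual norm $\|\cdot\|_*$ and balls $B(y,\varepsilon)$. The Wasserstein distance of order one in this norm is $W_1$. The letter $Q$ ranges over the unit cubes $k+[0,1)^d$, $k\in\mathbb Z^d$. Sums over stages run from $2$ to $T$. In Section 2, $C$ denotes constants that depend only on the norm, $d$, $T$, and the numbers $K$ and $L_t$ introduced below. They never depend on the lattice or on the decision problem.

## 2. An Error Bound for Scenario Lattices

Section 2.1 specifies the processes, lattices, and decision problems. Section 2.2 studies the effect of rounding a single stage, and Section 2.3 adds up these effects.

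### 2.1. Processes, Lattices, and Decision Problems

Let $\xi=(\xi_1,\dots,\xi_T)$ be a Markov process in $\mathbb R^d$ with deterministic $\xi_1$. Let $f_t(u,\cdot)$ be the density of $\xi_t$ given $\xi_{t-1}=u$, and write $P_t\varphi(u)=\int\varphi(z)f_t(u,z)\,dz$.

**Assumption 1.** *There is $K\ge\max(1,\|\xi_1\|)$ such that the following holds for all $t\ge2$.*

1. *$\int\|z\|^3f_t(u,z)\,dz\le K(1+\|u\|^3)$ for all $u$.*
2. *$\sum_Q\sup_Qf_t(u,\cdot)\le K$ for all $u$.*
3. *If $\varphi$ is 1-Lipschitz, or measurable with $|\varphi|\le1$, then $P_t\varphi$ has a gradient that is bounded by $K$ and $K$-Lipschitz.*
4. *The law of $\xi_{t-1}$ given $\xi_t=z$ has a version that is $K$-Lipschitz in $z\in\mathbb R^d$ for the total variation norm.*

Every vector autoregression with nondegenerate Gaussian innovations satisfies the assumption. Point 3 follows by differentiating the Gaussian density. Point 4 holds because the backward law is Gaussian with fixed covariance and a mean that is affine in $z$, or a fixed point mass if $t=2$.

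A *scenario lattice* is a Markov chain with one node at stage 1 and $N_t$ nodes at stage $t$. Node $n$ carries a value $a_{tn}\in\mathbb R^d$, and $p_{tnm}$ is the probability of moving from node $n$ at stage $t-1$ to node $m$ at stage $t$. The value of the current node is $\bar\xi_t$.

To build a lattice, partition $\mathbb R^d$ at each stage into cells $\Gamma_{t1},\dots,\Gamma_{tN_t}$ of positive probability. Let $\nu_t$ be the index of the cell containing $\xi_t$, and let $\zeta_{tn}=\mathbb E[\xi_t\mid\nu_t=n]$ be its centroid. For $z\in\Gamma_{tn}$, put $a_t(z)=a_{tn}$ and $\zeta_t(z)=\zeta_{tn}$. At stage 1 there is a single cell, with $a_{11}=\xi_1$.

**Definition 1.** The lattice is *centroidal* if $a_{tn}=\zeta_{tn}$ for all $t,n$. It is *admissible* if $\|a_t(z)\|\le K(1+\|z\|)$ for all $t,z$ and one of the following rules is used:

- (A) $p_{tnm}=\mathbb P[\nu_t=m\mid\nu_{t-1}=n]$;
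- (S) the lattice is centroidal and $p_{tnm}=\mathbb P[\xi_t\in\Gamma_{tm}\mid\xi_{t-1}=a_{t-1,n}]$.

Rule (A) is that of Bally and Pagès (2003). Rule (S) is the spray method of Bronstein et al. (2010), which Löhndorf and Wozabal (n.d.) implement by sampling. Stationary points of the quadratic quantization problem are centroidal.

We measure rounding errors by
$$
e_t=\mathbb E\|\xi_t-a_t(\xi_t)\|,\qquad \bar e_t=\mathbb E\|\xi_t-\zeta_t(\xi_t)\|,\qquad \sigma_t^2=\mathbb E\|\xi_t-\zeta_t(\xi_t)\|^2 .
$$
Jensen's inequality gives $\bar e_t\le2e_t$ and $\sigma_t^2\le4\,\mathbb E\|\xi_t-a_t(\xi_t)\|^2$, as well as $\sigma_t\le C$.

For nearest-neighbor cells in any norm, the growth condition in Definition 1 holds whenever $e_t\le1$, after enlarging $K$ independently of the lattice. Indeed, some node $a$ has $\|a\|\le\mathbb E\|\xi_t\|+e_t$, and $\|a_t(z)-z\|$ is at most a constant times $\|a-z\|$.

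**Definition 2.** Fix $L_2,\dots,L_T>0$. A problem in the class $\mathcal P(L)$ consists of nonempty decision sets $\mathcal X_t(x_1,\dots,x_{t-1})$ and a real cost $c(x,b)$ of the decisions $x=(x_1,\dots,x_T)$ and the data $b=(b_2,\dots,b_T)$. We require that $c(\cdot,0)$ be bounded below and that
$$
|c(x,b)-c(x,b')|\le\sum_tL_t\|b_t-b_t'\|.
$$

The decision $x_t$ is taken after observing $\xi_t$, and the expected cost is minimized. The multi-period newsvendor model of Löhndorf and Wozabal (n.d.) has this form once sales are written as the minimum of order and demand.

We separate the two roles of $\xi_t$: it is a datum $b$ in the cost and a state $u$ from which the future is predicted. For a history $h_t$ of decisions and data up to stage $t$, set $U_T(h_T;u)=c(h_T)$ and
$$
V_t(h_{t-1};b,u)=\inf_{x_t}U_t(h_{t-1},x_t,b;u),\qquad
U_{t-1}(h_{t-1};u)=\int V_t(h_{t-1};z,z)f_t(u,z)\,dz .
$$
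The optimal value is $v=V_1(\xi_1,\xi_1)$. On the lattice, set $\hat U_T(h_T;n)=c(h_T)$ and
$$
\hat V_t(h_{t-1};n)=\inf_{x_t}\hat U_t(h_{t-1},x_t,a_{tn};n),\qquad
\hat U_{t-1}(h_{t-1};n)=\sum_mp_{tnm}\hat V_t(h_{t-1};m),
$$
with optimal value $\hat v=\hat V_1(1)$. All these functions are finite. Indeed, setting the data of stages $t,\dots,T$ to zero gives a deterministic problem with finite value, and changes the cost by an integrable amount that is uniform in $x$.

The *lattice policy* observes the cells $\nu_1,\dots,\nu_t$ of the true process and takes a decision that is optimal on the lattice for this sequence of nodes. Let $J$ be its expected cost under the true process. Statements about $J$ presume that the lattice infima are attained. If they are not, $\varepsilon$-minimizers add at most $T\varepsilon$ to the bounds.

### 2.2. Rounding a Single Stage

**2.2.1. Regularity of the value functions.** The first lemma keeps the direct effect of the data apart from the effect of the prediction.

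**Lemma 1.** *Under Assumption 1 there is $\Lambda$ with $\max_tL_t\le\Lambda\le C$ such that, for every $t\ge2$ and every history $h$ up to stage $t-1$:*

1. *$U_{t-1}(h;\cdot)$ has a $\Lambda$-Lipschitz gradient.*
2. *$w(z):=V_t(h;z,z)$ is $2\Lambda$-Lipschitz.*
3. *For every $z$ there is $s(z)$ with $\|s(z)\|_*\le\Lambda$ and*
$$
V_t(h;b,u)\le w(z)+L_t\|b-z\|+\langle s(z),u-z\rangle+\tfrac\Lambda2\|u-z\|^2\qquad\text{for all }b,u. \tag{2}
$$

*Proof.* Infima and integrals preserve Lipschitz constants, so $U_t$ and $V_t$ are $L_t$-Lipschitz in the datum of stage $t$.

Put $\Lambda_T=0$ and $\Lambda_{t-1}=K(L_t+\Lambda_t)$. Suppose that the gradient of $U_t$ in $u$ is bounded by $\Lambda_t$ and $\Lambda_t$-Lipschitz, as is the case for $t=T$. Then $w$ is $(L_t+\Lambda_t)$-Lipschitz, and point 3 of Assumption 1 gives the same properties for $U_{t-1}$ with constant $\Lambda_{t-1}$. Take $\Lambda=\Lambda_1$.

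For (2), choose a minimizing sequence $x_t^k$ for $V_t(h;z,z)$ along which the gradients $\nabla_uU_t(h,x_t^k,z;z)$ converge, and call the limit $s(z)$. Bound $V_t(h;b,u)$ by $U_t(h,x^k_t,b;u)$, apply the Lipschitz bound in $b$ and Taylor's formula in $u$, and let $k\to\infty$. □

**2.2.2. Slopes within a cell.** We now fix $t$ and $h$ and drop the index $t$. Let $q$ be a probability density with $\sum_Q\sup_Qq\le K$, and put
$$
\delta(z)=\|z-\zeta(z)\|,\qquad\sigma(q)^2=\int\delta^2q .
$$
The $\zeta_n$ need not be centroids for $q$, and the selection $s$ need not be measurable.

We seek one vector $G_n$ per cell, with $\|G_n\|_*\le4\Lambda$, and a small measurable function $R\ge0$ such that
$$
\langle s(z)-G_n,\zeta_n-z\rangle\le L\,\delta(z)+R(z)\qquad\text{for all }z\in\Gamma_n. \tag{3}
$$
The essential feature of (3) is the coefficient $L$ in place of $\Lambda$.

**Lemma 2.** *For every $\tau\in(0,1/2]$, inequality (3) can be achieved with*
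$$
\int Rq\le C\Big(\sigma(q)\,(\log\tfrac1\tau)^{-1/(d+2)}+\sigma(q)^2\,\tau^{-1/2}\Big).
$$

*Proof.* Let
$$
\beta(y,\varepsilon)=\varepsilon^{-1}\inf_A\sup_{B(y,\varepsilon)}|w-A|,
$$
where $A$ ranges over affine functions. Define $\beta_2(y,\varepsilon)$ in the same way, with the root mean square over the ball in place of the supremum.

Dorronsoro (1985) proves that $\int_{\mathbb R^d}\int_0^\infty\beta_2^2\,\frac{d\varepsilon}\varepsilon\,dy\le C\int\|\nabla w\|_*^2$ for functions in the Sobolev space $W^{1,2}(\mathbb R^d)$. Subtract from $w$ its value at a point of $Q$, and multiply by a cutoff that equals one within distance 3 of $Q$. The theorem then gives $\int_Q\int_0^3\beta_2^2\,\frac{d\varepsilon}\varepsilon\,dy\le C$.

We convert this into a bound for $\beta$. The least-squares affine approximation $A$ on $B(y,\varepsilon)$ has slope at most $C$, so $w-A$ is $C$-Lipschitz. The supremum of $|w-A|$ on the ball is at least $\varepsilon\beta$, and $\beta\le2\Lambda$. Hence $|w-A|\ge\varepsilon\beta/2$ on a fraction at least $\beta^d/C$ of the ball, so that $\beta^{d+2}\le C\beta_2^2$. Summing over the cubes with weights $\sup_Qq$ yields
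$$
\int_0^1\int\beta(z,3\varepsilon)^{d+2}q(z)\,dz\,\frac{d\varepsilon}\varepsilon\le C .
$$
Consequently, some $\varepsilon\in[\tau^{1/2},\tau^{1/4}]$ satisfies
$$
\int\beta(z,3\varepsilon)^{d+2}q(z)\,dz\le C/\log(1/\tau). \tag{4}
$$

Let $G_n$ be the slope of a best uniform affine approximation of $w$ on the closed ball $B(\zeta_n,2\varepsilon)$. Comparison with the constant $w(\zeta_n)$ gives $\|G_n\|_*\le4\Lambda$.

Take $z\in\Gamma_n$ with $0<\delta(z)\le\varepsilon$, and put $y=\varepsilon(z-\zeta_n)/\delta(z)$. Both $z$ and $z+y$ lie in $B(\zeta_n,2\varepsilon)\subseteq B(z,3\varepsilon)$. Using (2) with $b=u=z+y$, we obtain
$$
\langle G_n,y\rangle-6\varepsilon\beta(z,3\varepsilon)\le w(z+y)-w(z)\le L\varepsilon+\langle s(z),y\rangle+\tfrac\Lambda2\varepsilon^2 .
$$
Multiplication by $\delta(z)/\varepsilon$ gives (3) with $R=6\beta\delta+\Lambda\varepsilon\delta/2$. If $\delta(z)>\varepsilon$, the left side of (3) is at most $5\Lambda\delta\le5\Lambda\delta^2/\varepsilon$. We may therefore take
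$$
R(z)=6\beta(z,3\varepsilon)\,\delta(z)+\tfrac\Lambda2\varepsilon\,\delta(z)+5\Lambda\,\delta(z)^2/\varepsilon
$$
everywhere. The claim follows from Hölder's inequality, (4), and $\tau^{1/4}\le C(\log\frac1\tau)^{-1/(d+2)}$. □

For the 1-norm, the coordinates can be treated separately, which gives a polynomial remainder.

**Lemma 3.** *If $\|\cdot\|$ is the 1-norm, inequality (3) can be achieved with $\int Rq\le C\sigma(q)^{4/3}$.*

*Proof.* Apply (2) with $b=u=z'$, exchange $z$ and $z'$, and add. This gives
$$
\langle s(z')-s(z),z'-z\rangle\le2L\|z'-z\|+\Lambda\|z'-z\|^2. \tag{5}
$$
For a coordinate $j$, define the excess oscillation over the open ball $B(y,\ell)$ by
$$
\omega_j(y,\ell)=\Big(\sup_{B(y,\ell)}s_j-\inf_{B(y,\ell)}s_j-2L\Big)^+\in[0,2\Lambda].
$$
This function is lower semicontinuous in $y$, and hence measurable.

*Step 1: Large excess is rare.* We claim that, for all $Q$, $\ell>0$, and $\gamma\in(0,2\Lambda)$,
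$$
\operatorname{vol}\{y\in Q:\omega_j(y,\ell)>\gamma\}\le448\,\Lambda^2\ell/\gamma^2. \tag{6}
$$
Put $\lambda=16\Lambda\ell/\gamma\ge8\ell$. Let $y^1,\dots,y^k$ be points of this set on a line parallel to the $j$-th axis, in increasing order and with gaps $\theta_i\ge\lambda$. Choose $y^i_\pm\in B(y^i,\ell)$ with $s_j(y^i_+)-s_j(y^i_-)>2L+\gamma$.

The vector $y^{i+1}_+-y^i_-$ differs by at most $2\ell$ from $\theta_i$ times the $j$-th unit vector. Since $L\le\Lambda$, inequality (5) yields
$$
s_j(y^{i+1}_+)-s_j(y^i_-)\le2L+\frac{8\Lambda\ell}{\theta_i}+4\Lambda\theta_i\le2L+\frac\gamma2+4\Lambda\theta_i .
$$
Therefore $s_j(y^{i+1}_-)\le s_j(y^i_-)-\gamma/2+4\Lambda\theta_i$. As $|s_j|\le\Lambda$ and $\sum_i\theta_i\le1$, summation gives $k-1\le12\Lambda/\gamma$, so $k\le14\Lambda/\gamma$. A maximal such family covers the set on this line by $k$ intervals of length $2\lambda$. Fubini's theorem proves (6).

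*Step 2: One slope serves all scales.* Fix $n$ and $j$. For each $\ell>0$ and $z\in B(\zeta_n,\ell)$, consider the closed interval with midpoint $s_j(z)$ and radius $L+\omega_j(\zeta_n,\ell)$. Any two of these intervals intersect, since both midpoints are values of $s_j$ on the larger of the two balls. Each also meets $[-\Lambda,\Lambda]$. They therefore have a common point $G_{nj}\in[-\Lambda,\Lambda]$.

For $\ell\in2^{\mathbb Z}$, let $S_\ell=\{z:\ell/2\le\delta(z)<\ell\}$. If $z\in S_\ell\cap\Gamma_n$, then $z\in B(\zeta_n,\ell)\subseteq B(z,2\ell)$, so $|s_j(z)-G_{nj}|\le L+\omega_j(z,2\ell)$. Thus (3) holds with $R(z)=\ell\max_j\omega_j(z,2\ell)$ on $S_\ell$, and $R=0$ where $\delta=0$.

*Step 3: Summation over scales.* Write $\sigma=\sigma(q)$. The $q$-probability $m_\ell$ of $S_\ell$ is at most $4\sigma^2/\ell^2$. By (6), the $q$-probability that $\max_j\omega_j(\cdot,2\ell)>\gamma$ is at most $C\ell/\gamma^2$. Hence
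$$
\int_{S_\ell}Rq\le\ell\int_0^{2\Lambda}\min\Big(m_\ell,\frac{C\ell}{\gamma^2}\Big)d\gamma
\le C\ell\min\big(m_\ell,\sqrt{\ell m_\ell}\big)\le C\min\big(\sigma^2/\ell,\ \sigma\sqrt\ell\big).
$$
Use the first bound for $\ell>\sigma^{2/3}$ and the second otherwise. Both geometric series sum to at most $C\sigma^{4/3}$. □

Combining (2) at $(b,u)=(a(z),\zeta(z))$ with (3) and integrating, we arrive at the one-stage estimate
$$
\begin{aligned}
\int\big[V(h;a(z),\zeta(z))-V(h;z,z)\big]q(z)\,dz\le{}&L\int\big(\|z-a(z)\|+\delta(z)\big)q(z)\,dz+\int Rq\\
&+4\Lambda\sum_m\Big\|\int_{\Gamma_m}(z-\zeta_m)q(z)\,dz\Big\|+\tfrac\Lambda2\sigma(q)^2 .
\end{aligned} \tag{7}
$$
The bounds of Lemmas 2 and 3 for $\int Rq$ do not depend on $h$.

### 2.3. Rounding the Whole Process

The sequence of cells $\nu_1,\nu_2,\dots$ is generally not Markovian, but it is nearly so. Let $\mathcal N_t$ be the σ-algebra generated by $\nu_1,\dots,\nu_t$, and put $\mu_{tm}=\mathbb P[\nu_t=m\mid\mathcal N_{t-1}]$.

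Let $g_t(m)$ be the expectation of $\sum_{k\ge t}L_k\|\bar\xi_k\|$ when the lattice starts from node $m$ at stage $t$. Setting the data of stages $t,\dots,T$ to zero shows that $\hat V_t(h;m)$ is within $g_t(m)$ of a number that does not depend on $m$. Consequently, for any probability vectors $p$ and $p'$,
$$
\Big|\sum_m(p_m-p'_m)\hat V_t(h;m)\Big|\le\sum_m|p_m-p'_m|\,g_t(m). \tag{8}
$$

**Lemma 4.** *Under Assumption 1, an admissible lattice satisfies, for $t\ge2$:*

1. *$\mathbb E\big\|\mathbb E[\xi_t-\zeta_t(\xi_t)\mid\mathcal N_t]\big\|\le K\sigma_t^2$.*
2. *$\Delta_t:=\mathbb E\sum_m|\mu_{tm}-p_{t,\nu_{t-1},m}|\,g_t(m)\le C\sigma_{t-1}^{4/3}$, where $\sigma_1=0$.*

*Proof.* For an atom $A$ of $\mathcal N_{t-1}$, let $\psi_A(z)=\mathbb P[A\mid\xi_t=z]$. By the Markov property, this is the integral of $\mathbb P[A\mid\xi_{t-1}=u]$ against the backward law. Point 4 of Assumption 1 thus gives $\sum_A|\psi_A(z)-\psi_A(z')|\le K\|z-z'\|$. Since $\zeta_{tm}$ is a centroid, the left side of the first claim equals
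$$
\sum_{A,m}\Big\|\mathbb E\big[(\xi_t-\zeta_{tm})\big(\psi_A(\xi_t)-\psi_A(\zeta_{tm})\big)\mathbb 1_{\{\nu_t=m\}}\big]\Big\|\le K\sigma_t^2 .
$$

For the second claim, $\Delta_2=0$, so let $t\ge3$. Fix an atom of $\mathcal N_{t-1}$ on which $\nu_{t-1}=n$. Let $\varphi$ equal the sign of $\mu_{tm}-p_{tnm}$ on $\Gamma_{tm}$. Then $\sum_m|\mu_{tm}-p_{tnm}|$ is the difference between $\mathbb E[P_t\varphi(\xi_{t-1})\mid\mathcal N_{t-1}]$ and

- $\mathbb E[P_t\varphi(\xi_{t-1})\mid\nu_{t-1}=n]$ under rule (A);
- $P_t\varphi(\zeta_{t-1,n})$ under rule (S).

Expand $P_t\varphi$ around $\zeta_{t-1,n}$, using point 3 of Assumption 1. The linear term vanishes when we condition on $\nu_{t-1}$ alone. When we condition on $\mathcal N_{t-1}$, it is controlled by the first claim. Therefore
$$
\mathbb E\sum_m|\mu_{tm}-p_{t,\nu_{t-1},m}|\le(K^2+K)\,\sigma_{t-1}^2 .
$$

By Hölder's inequality, it remains to show that $\mathbb E\sum_m(\mu_{tm}+p_{t,\nu_{t-1},m})g_t(m)^3\le C$. By Jensen's inequality, it suffices to bound the third moments of the lattice process started from the law of $\nu_{t-1}$ or of $\nu_t$. Under (A), this process has the law of $a_k(\xi_k)$ at each later stage $k$. Under (S), each step multiplies the expectation of $1+\|\bar\xi\|^3$ by at most $C$. In both cases the bound follows from the growth condition in Definition 1 and point 1 of Assumption 1. □

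We can now state the main result. Define
$$
\rho(\sigma)=\begin{cases}\sigma^{4/3}&\text{for the 1-norm},\\ \sigma\,\big(\log(2+1/\sigma)\big)^{-1/(d+2)}&\text{for any other norm}.\end{cases}
$$
In both cases, $\rho(\sigma)=o(\sigma)$ as $\sigma\to0$.

**Theorem 1.** *Under Assumption 1, every admissible lattice and every problem in $\mathcal P(L)$ satisfy*
$$
v\le J\le\hat v+\sum_tL_te_t+C\sum_t\rho(\sigma_t), \tag{9}
$$
$$
\hat v\le v+\sum_tL_t(e_t+\bar e_t)+C\sum_t\rho(\sigma_t). \tag{10}
$$
*In particular, for centroidal lattices,*
$$
|\hat v-v|\le2\sum_tL_te_t+C\sum_t\rho(\sigma_t),\qquad J-v\le3\sum_tL_te_t+C\sum_t\rho(\sigma_t).
$$

*Proof.* Since $\sigma_t\le C$, both $\sigma_t^2$ and $\sigma_t^{4/3}$ are at most $C\rho(\sigma_t)$.

*Proof of (9).* Along the true data and the decisions of the lattice policy, the values $U_t(h_t;\xi_t)$ form a submartingale. It starts at a value of at least $v$ and ends at the realized cost, so $v\le J$.

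Replacing the true data by the values $a_t(\xi_t)$ changes the expected cost by at most $\sum_tL_te_t$. Let $h_t$ now denote the history with these rounded data, which is $\mathcal N_t$-measurable. By optimality on the lattice, $\hat U_t(h_t;\nu_t)=\hat V_t(h_{t-1};\nu_t)$. Therefore
$$
c(h_T)-\hat v=\sum_t\big[\hat V_t(h_{t-1};\nu_t)-\hat U_{t-1}(h_{t-1};\nu_{t-1})\big].
$$
Conditioning the $t$-th term on $\mathcal N_{t-1}$ and applying (8) bounds its expectation by $\Delta_t$. Lemma 4 gives (9).

*Proof of (10).* Define
$$
D_t(n)=\sup_h\big[\hat U_t(h;n)-U_t(h;\zeta_{tn})\big].
$$
Then $D_T=0$, $\hat v-v\le D_1(1)$, and
$$
\hat V_t(h;m)\le V_t(h;a_{tm},\zeta_{tm})+D_t(m). \tag{11}
$$
Let $q_n$ be the density of $\xi_t$ given $\nu_{t-1}=n$, and put $\bar p_{nm}=\int_{\Gamma_{tm}}q_n$. As a mixture of transition densities, $q_n$ satisfies $\sum_Q\sup_Qq_n\le K$. By (8) and (11),
$$
\hat U_{t-1}(h;n)\le\int V_t(h;a_t(z),\zeta_t(z))\,q_n(z)\,dz+\sum_m\bar p_{nm}D_t(m)+\sum_m|p_{tnm}-\bar p_{nm}|\,g_t(m). \tag{12}
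$$
Next, Lemma 1 and the centroid property give
$$
\begin{aligned}
\int V_t(h;z,z)\,q_n(z)\,dz&=\mathbb E[U_{t-1}(h;\xi_{t-1})\mid\nu_{t-1}=n]\\
&\le U_{t-1}(h;\zeta_{t-1,n})+\tfrac\Lambda2\,\mathbb E\big[\|\xi_{t-1}-\zeta_{t-1,n}\|^2\mid\nu_{t-1}=n\big].
\end{aligned} \tag{13}
$$
Inequality (7) with $q=q_n$ compares the integrals in (12) and (13), uniformly in $h$. This bounds $D_{t-1}(n)$. We average the bound over the law of $\nu_{t-1}$ and treat its terms in turn.

- The first term on the right of (7) averages to $L_t(e_t+\bar e_t)$.
- The average of $\sigma(q_n)^2$ is $\sigma_t^2$. The bounds in Lemmas 2 and 3 are concave in $\sigma(q_n)^2$. With $\tau=\min(\sigma_t,1/2)$ in Lemma 2, the average of $\int Rq_n$ is thus at most $C\rho(\sigma_t)$.
- The third term in (7) averages to $4\Lambda\,\mathbb E\|\mathbb E[\xi_t-\zeta_t(\xi_t)\mid\nu_{t-1},\nu_t]\|$. By Jensen's inequality and Lemma 4, this is at most $C\sigma_t^2$.
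- The quadratic terms in (7) and (13) contribute at most $C(\sigma_t^2+\sigma_{t-1}^2)$.
- The last term in (12) averages to at most $\Delta_t$, because $\bar p_{nm}=\mathbb E[\mu_{tm}\mid\nu_{t-1}=n]$.

With $\rho(0)=0$, we conclude that
$$
\mathbb E D_{t-1}(\nu_{t-1})\le\mathbb ED_t(\nu_t)+L_t(e_t+\bar e_t)+C\big(\rho(\sigma_t)+\rho(\sigma_{t-1})\big).
$$
Summation over $t$ proves (10). For centroidal lattices, $\bar e_t=e_t$. □

**Remark 1.** The cells need not be nearest-neighbor cells for the norm in which errors are measured. The remainder $\sigma_t^{4/3}$ is therefore also available for Euclidean quantizers, with $e_t$ and $L_t$ taken in the 1-norm. Under rule (A), the nodes may come from quantization of any order. Since $\bar e_t\le2e_t$, the factor for the optimal value is then at most three.

## 3. Optimality Results and Examples

We first match Theorem 1 with a lower bound and derive an allocation of nodes. We then use Gaussian random walks to test its sharpness and to compare it with the nested distance.

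### 3.1. Worst-Case Error and Allocation of Nodes

For an arbitrary lattice, let $\mathcal E=\sup|\hat v-v|$, with the supremum taken over $\mathcal P(L)$.

**Proposition 1.** *Under Assumption 1, every lattice, admissible or not, satisfies*
$$
\mathcal E\ge\sum_tL_tW_1(\xi_t,\bar\xi_t)\ge\sum_tL_t\,\mathbb E\min_n\|\xi_t-a_{tn}\| .
$$
*For every admissible lattice, some problem in $\mathcal P(L)$ has $J-v=\sum_tL_te_t$.*

*Proof.* Take a single feasible decision and $c=\sum_tL_t\varphi_t(b_t)$ with 1-Lipschitz functions $\varphi_t$. Maximizing over the $\varphi_t$ gives the first inequality, by Kantorovich–Rubinstein duality. The second holds because $\bar\xi_t$ takes its values among the nodes.

For the last claim, take $x_t\in\mathbb R^d$ and $c=\sum_tL_t\|x_t-b_t\|$. Then $v=0$, and the lattice policy chooses $x_t=a_t(\xi_t)$. □

We use Zador's theorem (Graf and Luschgy 2000, Theorem 6.2). If a random vector has a density and a finite moment of order greater than $r$, then its optimal $N$-point quantization error of order $r$, multiplied by $N^{1/d}$, converges to a positive constant. By Assumption 1, this applies to $\xi_t$ for $r=1,2$. Let $\kappa_t$ be the constant for $r=1$. It depends only on the norm and on the unconditional distribution of $\xi_t$.

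**Theorem 2.** *Let Assumption 1 hold.*

1. *Let the norm be Euclidean. Consider centroidal lattices with nearest-neighbor cells and rule (A) or (S), such that all $N_t\to\infty$ and $\sigma_t=O(N_t^{-1/d})$. This includes optimal quadratic quantizers. Then (1) holds, and the worst-case out-of-sample gap satisfies*
$$
\sum_tL_te_t\le\sup_{\mathcal P(L)}(J-v)\le(3+o(1))\sum_tL_te_t,\qquad\text{with } e_t\le W_1(\xi_t,\bar\xi_t).
$$
2. *For any norm, let $\mathcal E^*$ be the infimum of $\mathcal E$ over all lattices with at most $N_t$ nodes at stage $t$. As all $N_t\to\infty$,*
$$
(1-o(1))\,S\le\mathcal E^*\le(3+o(1))\,S,\qquad S=\sum_tL_t\kappa_tN_t^{-1/d}.
$$
3. *Given a total budget $\sum_tN_t\le N$ with $N\to\infty$, there are lattices with*
$$
N_t\sim N\,\frac{(L_t\kappa_t)^{d/(d+1)}}{\sum_k(L_k\kappa_k)^{d/(d+1)}} \tag{14}
$$
*whose worst-case error is within a factor $3+o(1)$ of the best possible.*

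*Proof.* For nearest-neighbor cells, $e_t=\mathbb E\min_n\|\xi_t-a_{tn}\|\le W_1(\xi_t,\bar\xi_t)$. Zador's theorem gives $e_t\ge(\kappa_t-o(1))N_t^{-1/d}$, so $\rho(\sigma_t)=o(e_t)$. The first claim now follows from Theorem 1 and Proposition 1.

The lower bound in the second claim follows from Proposition 1 and Zador's theorem. For the upper bound, fix $\varepsilon\in(0,1)$. At stage $t$, join an optimal quantizer of order one with $\lfloor(1-\varepsilon)N_t\rfloor$ points and an optimal quantizer of order two with $\lfloor\varepsilon N_t\rfloor$ points. Use nearest-neighbor cells, delete nodes whose cells have probability zero, and apply rule (A). Then
$$
e_t\le\big((1-\varepsilon)^{-1/d}\kappa_t+o(1)\big)N_t^{-1/d},\qquad\bar e_t\le2e_t,\qquad\sigma_t=O(N_t^{-1/d}).
$$
Theorem 1 gives $\mathcal E\le(3(1-\varepsilon)^{-1/d}+o(1))S$. Let $\varepsilon\to0$.

For the third claim, Hölder's inequality shows that (14) minimizes $S$ under the budget, up to rounding. If some $N_t$ stays bounded along a sequence of competing lattices, their errors stay bounded away from zero by Proposition 1. Otherwise the second claim applies. □

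**Remark 2.** Rule (14) has the same form as the allocation of Bally and Pagès (2003), but its weights contain no propagation constants, and it comes with a lower bound against all lattices. Up to the factor three, a stage needs no extra nodes for being early.

For a Gaussian random walk with equal $L_t$, we have $\kappa_t\propto\sqrt{t-1}$. As $T\to\infty$, the ratio of $S$ under equal allocation to its minimum tends to
$$
\tfrac23(1+\alpha)^{1/(2\alpha)}\le\tfrac{25}{24},\qquad\alpha=\frac d{2d+2}.
$$
This is consistent with the small benefit from unequal allocations reported by Löhndorf and Wozabal (n.d.).

### 3.2. Sharpness of the Bound

**Proposition 2.** *In the bound of Theorem 1 on $|\hat v-v|$ for centroidal lattices, the factor 2 cannot be replaced by a smaller constant. For the 1-norm, the exponent $4/3$ cannot be increased while keeping this factor.*

*Proof.* Let $d=1$ and $T=3$, and let $\xi$ be a standard Gaussian random walk started at zero. We use centroidal lattices with rule (A) and a parameter $\eta\to0$. Stage 2 has some *coarse* cells of length $\eta$. All other cells at stages 2 and 3 are short intervals or remote half-lines, chosen to contribute $O(\eta^3)$ to $e_t$ and $O(\eta^6)$ to $\sigma_t^2$.

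Under rule (A), the lattice mean of $\bar\xi_3$ given node $n$ differs from $a_{2n}$ by at most $e_3$ on average. Suppose that only stage 2 has a decision, and that the cost is a function of $b_2$ plus a linear function of $b_3$. With $w(z)$ the true optimal cost given $\xi_2=z$, it follows that
$$
\hat v-v\ge\mathbb E[w(a_2(\xi_2))-w(\xi_2)]-L_3e_3. \tag{15}
$$

*The factor.* Let $L_2=L_3=1$, fix an integer $M\ge4$, and put $\gamma=2/M$. The coarse cells have midpoints $y_k=kM\eta$ for $|y_k|\le1$, so $e_2$ and $\sigma_2$ are of order $\eta$. The decision consists of an index $k$ and a sign. With $y=y_k\pm\eta/2$, the cost is
$$
|b_2-y|\mp(1-\gamma)(b_3-y).
$$
Given $\xi_2=z$, its expectation is $(2-\gamma)|z-y|$ if $z$ lies on the same side of $y$ as $y_k$, and $\gamma|z-y|$ otherwise.

Since $\gamma(M-\frac12)\eta\ge\eta$, we have $w(y_k)=(2-\gamma)\eta/2$. On the $k$-th coarse cell, $w(z)\le(2-\gamma)(\eta/2-|z-y_k|)$. Moreover, $w$ is 2-Lipschitz, and the centroid of this cell is within $O(\eta^2)$ of $y_k$. Thus (15) gives
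$$
\hat v-v\ge(2-\gamma)e_2-O(\eta^2).
$$
Both $e_3$ and the remainder in Theorem 1 are $o(e_2)$, and $\gamma$ can be made arbitrarily small.

*The exponent.* Let $L_2=1$ and $L_3=3$, and take the single coarse cell $[-\eta/2,\eta/2]$. Then $e_2$ and $\sigma_2^{4/3}$ are both of order $\eta^2$. For the cost $3xb_3$ with $x\in\{-1,1\}$, we have $w(z)=-3|z|$, and (15) gives $\hat v-v\ge3e_2-O(\eta^3)$. This exceeds $2\sum_tL_te_t$ by an amount of order $\sum_t\sigma_t^{4/3}$. □

The cells in these examples are not nearest-neighbor cells. We do not know the best constant in (1) for optimal quantizers.

### 3.3. Comparison with the Nested Distance

The nested distance of order one is the infimum of $\sum_t\mathbb E\|\xi_t-\bar\xi_t\|$ over *bicausal* couplings. In such a coupling, each process moves according to its own transition law, conditionally on the joint past. Rounding errors necessarily accumulate in this distance, even though they do not accumulate in optimal values.

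**Proposition 3.** *Let $\xi$ be a standard Gaussian random walk in $\mathbb R^d$, and let all $L_t=1$. There are $c_0,C_0>0$, depending only on $d$ and the norm, such that for every $T\ge2$ and all sufficiently large $N$:*

1. *Every lattice with at most $N$ nodes per stage has nested distance at least $c_0T^2N^{-1/d}$ from $\xi$.*
2. *Some such lattice has $\mathcal E\le C_0T^{3/2}N^{-1/d}$.*

*Proof.* The second claim follows from Theorem 2 and $\kappa_t=\kappa_2\sqrt{t-1}$.

For the first claim, fix a bicausal coupling with joint filtration $(\mathcal G_k)$ and a stage $t\ge2$. We show that $\mathbb E\|\xi_t-\bar\xi_t\|_\infty\ge c_1tN^{-1/d}$, where the constants $c_i$ and $C_1$ depend only on $d$. Summation over $t$ then completes the proof. Since $N$ is large, we may assume that this expectation is at most $1/8$.

By bicausality, the martingale $M_k=\mathbb E[\xi_t-\bar\xi_t\mid\mathcal G_k]$, $k\le t$, has the form $M_k=\xi_k-m_k$. Here $m_k$ depends only on the lattice node at stage $k$ and thus takes at most $N$ values. Markov's inequality gives $\mathbb P[\|M_{k-1}\|_\infty>1]\le1/8$.

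Let $0<r\le1$. If $\|M_k-M_{k-1}\|_\infty\le r$, then $\xi_k$ lies in one of the cubes $m+M_{k-1}+[-r,r]^d$, where $m$ ranges over the values of $m_k$. Let $\phi$ be the standard normal density, and put $\phi^*(y)=\sup_{\|u\|_\infty\le2}\phi(y+u)$. Conditioning on $\mathcal G_{k-1}$ yields
$$
\mathbb P\big[\|M_k-M_{k-1}\|_\infty\le r,\ \|M_{k-1}\|_\infty\le1\big]\le(2r)^d\sum_m\mathbb E\,\phi^*(m-\xi_{k-1})\le C_1Nr^dk^{-d/2}.
$$
The last step uses that $\phi^*$ is bounded and integrable, and that the density of $\xi_{k-1}$ is at most $(k-2)^{-d/2}$ for $k\ge3$.

Choose $r_k=c_2\sqrt k\,N^{-1/d}$ with $c_2$ small. For large $N$, each event $\|M_k-M_{k-1}\|_\infty>r_k$ then has probability at least $3/4$. Put $H=\sum_{k=2}^tr_k^2\ge c_2^2t^2N^{-2/d}/2$. The sum of $r_k^2$ over the events that occur is at most $H$ and has mean at least $3H/4$. It is therefore at least $H/2$ with probability at least $1/2$.

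It follows that, for some coordinate $j$, the square function $Z=(\sum_k|M_{kj}-M_{k-1,j}|^2)^{1/2}$ is at least $\sqrt{H/(2d)}$ with probability at least $1/(2d)$. The weak-type inequality $\lambda\,\mathbb P[Z\ge\lambda]\le3\,\mathbb E|M_{tj}|$ of Burkholder (1973) now gives $\mathbb E|M_{tj}|\ge c_1tN^{-1/d}$. □

## 4. Conclusion

For a fixed smooth Markov process, the unconditional distributions determine the worst-case error of fine scenario lattices up to a universal factor. Quantizing each stage separately and averaging transitions over cells is asymptotically within a factor of three of the best possible lattice. The nested distance, in contrast, can overstate the attainable error by a factor that grows with the horizon.

The results have limits. The constant in the remainder may be large for long horizons, high dimensions, or sensitive dynamics, and for norms other than the 1-norm our remainder gains only a logarithm. The theory therefore does not explain the performance of very coarse lattices in high dimensions. It also assumes exact transition probabilities, globally Lipschitz costs, and deterministic constraints, and it covers the spray method only for centroidal nodes. Removing these restrictions and finding the exact asymptotic constant of the best lattice are natural next steps.

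## References

Alberti G, Ambrosio L, Cannarsa P (1992) On the singularities of convex functions. *Manuscripta Mathematica* 76:421–435.

Bally V, Pagès G (2003) A quantization algorithm for solving multidimensional discrete-time optimal stopping problems. *Bernoulli* 9(6):1003–1049.

Bardou O, Bouthemy S, Pagès G (2010) When are swing options bang-bang? *International Journal of Theoretical and Applied Finance* 13(6):867–899. arXiv:0705.0466.

Bronstein AL, Pagès G, Wilbertz B (2010) How to speed up the quantization tree algorithm with an application to swing options. *Quantitative Finance* 10(9):995–1007.

Burkholder DL (1973) Distribution function inequalities for martingales. *Annals of Probability* 1(1):19–42.

Cabral FG, da Costa BFP (2017) Nested distance for stagewise-independent processes. arXiv:1711.10633.

Dorronsoro JR (1985) A characterization of potential spaces. *Proceedings of the American Mathematical Society* 95(1):21–31.

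Graf S, Luschgy H (2000) *Foundations of Quantization for Probability Distributions*. Lecture Notes in Mathematics 1730 (Springer).

Heitsch H, Römisch W, Strugarek C (2006) Stability of multistage stochastic programs. *SIAM Journal on Optimization* 17(2):511–525.

Kiszka A, Wozabal D (2022) A stability result for linear Markovian stochastic optimization problems. *Mathematical Programming* 191:871–906.

Lemaire V, Montes T, Pagès G (2020) New weak error bounds and expansions for optimal quantization. arXiv:1903.10330.

Lin Z, Ruszczyński A (2023) An integrated transportation distance between kernels and approximate dynamic risk evaluation in Markov systems. arXiv:2311.06645.

Löhndorf N, Wozabal D (n.d.) A quasi-Newton algorithm for optimal discretization of Markov processes. Manuscript.

Pflug GC, Pichler A (2012) A distance for multistage stochastic optimization models. *SIAM Journal on Optimization* 22(1):1–23.

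Pflug GC, Pichler A (2026) Approximation of multistage stochastic processes. arXiv:2611.35763.
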